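\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Direct Method for Adaptively Seeding a Social Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive seeding, a campaign spends part of its budget on the users it can reach and the rest on those of their friends who turn up. For linear influence models, Horel and Singer (2015) proposed a greedy algorithm that needs no sampling, and claimed an approximation ratio of $1-1/e$. Their argument passes through a non-adaptive relaxation and a contention resolution scheme.

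We show that the claim is false for the algorithm as published, whose worst-case ratio is exactly $(1-1/e)^2$. It becomes true when the greedy rule uses the adaptive objective itself, and the proof is then very short: one identity shows both that this objective is submodular and that it can be computed exactly. The result is a deterministic $(1-1/e)$-approximation for all budgets, weights and probabilities.
\end{abstract}

\section{Introduction}

Influence maximization asks which few members of a social network should be recruited so that a message spreads widely~\cite{DR,KKT}. A campaign can often approach only a \emph{core set} of users, such as its own customers, and these tend to be less well connected than their friends~\cite{Feld}. The adaptive seeding model of Seeman and Singer~\cite{SS} therefore has two stages. The campaign first pays some core users to invite their friends. It then sees which friends arrive and pays the best of them.

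\medskip\noindent\textbf{The non-adaptive approach.}
Horel and Singer~\cite{HS} study the case where the influence of a set is the sum of its members' weights. Their main theorem \cite[Proposition~4]{HS} asserts that a combinatorial algorithm attains a $1-1/e$ fraction of the adaptive optimum. The algorithm is greedy for a relaxation in which the budget only has to hold in expectation. The analysis first shows that the relaxation dominates the adaptive problem. It then proves that the relaxed objective is submodular, using derivatives of a fractional knapsack, a case analysis and a telescoping sum. Finally it invokes contention resolution~\cite{CVZ} to return to the adaptive problem without loss.

\medskip\noindent\textbf{Warmup.}
The last step fails. Take a budget of two and two core users. The first has two friends of weight $1$, each arriving with probability $1/2$. The second has one friend of weight $0.9$, who always arrives. The relaxation values these users at $1$ and $0.9$, but they are really worth $0.75$ and $0.9$. So a relaxed optimum need not be an adaptive optimum, contrary to \cite[Proposition~2]{HS}. The proof of that proposition lets the rounding loss $\varepsilon$ tend to zero at a fixed budget, whereas a small loss requires a large second-stage budget. This suggests a question.
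\begin{center}
\textit{Can the ratio $1-1/e$ be reached with neither sampling nor a relaxation?}
\end{center}

\noindent\textbf{Main results.}
It can. We keep the loops of the Horel--Singer algorithm and score each set by its true expected value. The resulting deterministic algorithm has ratio $1-1/e$, with no error term and no restriction on the instance (Proposition~\ref{prop:main}). The whole proof consists of Lemma~\ref{lem:layers} and the textbook analysis of the greedy algorithm, which we include. Its ingredients are known, and Section~\ref{sec:related} gives their sources.

We stress that this is a corrected theorem. The literal statement of \cite[Proposition~4]{HS} fails on an instance with four core users (Proposition~\ref{prop:counter}). We prove that the published algorithm has ratio $(1-1/e)^2$, and that this is the best constant for it (Propositions~\ref{prop:relaxed} and~\ref{prop:tight}). The correction can be implemented within a factor $O(\log^2 k)$ of the running time stated in~\cite{HS}, where $k$ is the budget, and with no asymptotic overhead when all probabilities are equal (Proposition~\ref{prop:time}). When all probabilities are one, as in the principal experiments of~\cite{HS}, the two algorithms coincide. We do not treat the LP-based algorithm of~\cite{HS}, whose analysis uses the same faulty reduction.

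\medskip\noindent\textbf{Paper organization.}
Section~\ref{sec:model} fixes the model. Sections~\ref{sec:adaptive} and~\ref{sec:alg} prove the main result. Section~\ref{sec:na} examines the published algorithm, and Section~\ref{sec:related} discusses related work. The appendices contain two proofs that the main result does not need.

\section{Model}\label{sec:model}

For a set $S$ of nodes of a graph, let $\N(S)$ be the set of nodes adjacent to some member of $S$. We write $S+x$ for $S\cup\{x\}$ and $[i]$ for $\{1,\dots,i\}$. A set function $g$ is \emph{monotone and submodular} if, for each $x$, the gain $g(S+x)-g(S)$ is nonnegative and does not increase as $S$ grows.

\medskip\noindent\textbf{The adaptive seeding model.}
We are given a core set $X$ of size $m$, its neighbors $\N(X)=[n]$, probabilities $p_1,\dots,p_n$, and an integer budget $k$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with $\E\xi_u=p_u$, and call $u$ \emph{realized} if $\xi_u=1$. The seeder chooses $S\subseteq X$ and learns which members of $\N(S)$ are realized. It then chooses a set $T$ of these with $|S|+|T|\le k$, and earns $f(T)$. We assume $k\ge2$, since otherwise nothing can be earned, and we discard neighbors with $p_u=0$.

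\medskip\noindent\textbf{Influence functions.}
Influence is linear: $f(T)=\sum_{u\in T}w_u$ with $w_u\ge0$. We number the neighbors so that $w_1\ge\dots\ge w_n$, and put $w_{n+1}=0$. For an integer $t\ge0$ let
\[
A_t(S)=\E\,\max\bigl\{f(T): T\subseteq\N(S),\ |T|\le t,\ \xi_u=1\text{ for all }u\in T\bigr\}.
\]
The adaptive value of $S$ is $A(S)=A_{k-|S|}(S)$, and $\OPT_A=\max_{|S|\le k}A(S)$. Since $A_t$ is nondecreasing in $t$,
\begin{equation}\label{eq:feasible}
A_t(S)\le A(S)\le\OPT_A\qquad\text{whenever }|S|\le k-t.
\end{equation}

\section{Adaptive Optimization}\label{sec:adaptive}

The second stage becomes a counting problem once the weights are cut into layers. For $z\in[0,1]^n$ define
\begin{equation}\label{eq:G}
z(S,i)=\sum_{u\in\N(S)\cap[i]}z_u,
\qquad
G_t(S,z)=\sum_{i=1}^n(w_i-w_{i+1})\min\{t,\,z(S,i)\}.
\end{equation}

\begin{lemma}\label{lem:layers}
We have $A_t(S)=\E\,G_t(S,\xi)$. Each function $G_t(\cdot,z)$ is monotone and submodular, and hence so is $A_t$.
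\end{lemma}

\begin{proof}
Since $w_u=\sum_{i\ge u}(w_i-w_{i+1})$, we have $f(T)=\sum_i(w_i-w_{i+1})\,|T\cap[i]|$. Every admissible $T$ satisfies $|T\cap[i]|\le\min\{t,\xi(S,i)\}$. Taking the realized members of $\N(S)$ in order, up to $t$ of them, gives equality for all $i$ at once. This proves the identity.

Adding $x$ to $S$ raises $\min\{t,z(S,i)\}$ by
\[
\min\Bigl\{\max\{0,\,t-z(S,i)\},\ \sum_{u\in(\N(x)\setminus\N(S))\cap[i]}z_u\Bigr\}.
\]
Both arguments of the minimum are nonnegative and do not increase as $S$ grows. These two properties pass to the minimum, to nonnegative combinations and to expectations.
\end{proof}

\noindent\textbf{Exact evaluation.}
The identity also removes the need for sampling. Let $\pi_i(j)=\Pr[\xi(S,i)=j]$, with $\pi_0$ the point mass at $0$. If $i\notin\N(S)$ then $\pi_i=\pi_{i-1}$, and otherwise
\[
\pi_i(j)=(1-p_i)\,\pi_{i-1}(j)+p_i\,\pi_{i-1}(j-1).
\]
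Only the entries with $j<t$ are needed, because $\E\min\{t,\xi(S,i)\}=t-\sum_{j<t}(t-j)\pi_i(j)$. So $A_t(S)$ is computed exactly in $O(nt)$ arithmetic operations.

\section{Algorithms}\label{sec:alg}

Algorithm~\ref{alg:greedy} tries every second-stage budget $t$ and spends the remainder greedily according to a score $g_t$. The loops are those of~\cite{HS}. Our one change is to take $g_t=A_t$.

\begin{algorithm}[ht]
\caption{Greedy seeding with scores $g_1,\dots,g_{k-1}$}\label{alg:greedy}
\begin{algorithmic}[1]
\FOR{$t=1$ \TO $k-1$}
  \STATE $S_t\leftarrow\emptyset$
  \WHILE{$|S_t|<\min\{k-t,m\}$}
    \STATE add to $S_t$ a node $x\in X\setminus S_t$ maximizing $g_t(S_t+x)$
  \ENDWHILE
\ENDFOR
\RETURN a set $S_t$ for which $g_t(S_t)$ is largest
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Main result]\label{prop:main}
With $g_t=A_t$, Algorithm~\ref{alg:greedy} uses $O(n\log n+k^3mn)$ operations and returns a set $S$ with
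\[
A(S)\ge(1-1/e)\,\OPT_A.
\]
\end{proposition}

\begin{proof}
After sorting the weights, the algorithm makes $O(k^2m)$ evaluations, each of cost $O(nk)$.

For the ratio we follow Nemhauser, Wolsey and Fisher~\cite{NWF}. Let $S^*$ be optimal, and put $s=|S^*|$ and $t=k-s$. We may assume $\OPT_A>0$, so that $1\le s,t\le k-1$. By Lemma~\ref{lem:layers}, every $B\subseteq X$ satisfies
\begin{equation}\label{eq:greedy}
\OPT_A-A_t(B)\le A_t(B\cup S^*)-A_t(B)\le\sum_{x\in S^*}\bigl(A_t(B+x)-A_t(B)\bigr).
\end{equation}
So each of the $s$ steps that build $S_t$ closes at least a $1/s$ fraction of the remaining gap to $\OPT_A$. The final gap is at most $(1-1/s)^s\,\OPT_A\le\OPT_A/e$. If the algorithm returns $S_r$, then by~\eqref{eq:feasible}
\[
A(S_r)\ge A_r(S_r)\ge A_t(S_t)\ge(1-1/e)\,\OPT_A.\qedhere
\]
\end{proof}

\noindent\textbf{Parallelization.}
As in~\cite{HS}, the $k-1$ values of $t$ can be handled on separate machines.

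\medskip\noindent\textbf{Algorithmic speedups.}
Let $p_{\min}=\min_u p_u$. Horel and Singer bound their running time after sorting by $O(k^2m\min\{k/p_{\min},n\})$, by scanning only the heaviest neighbors of each set. The same device works here. It introduces an exponentially small error, which is absorbed by the difference between $(1-1/s)^s$ and $1/e$. Appendix~\ref{app:time} combines it with fast polynomial multiplication to prove the following.

\begin{proposition}\label{prop:time}
Once the adjacency lists are sorted by weight, a set $S$ with $A(S)\ge(1-1/e)\OPT_A$ can be found deterministically in
$O(k^2m\min\{k/p_{\min},n\}\log^2k)$
arithmetic operations. If all $p_u$ are equal, the factor $\log^2k$ can be dropped.
\end{proposition}

\section{Non-adaptive Optimization}\label{sec:na}

The published algorithm is Algorithm~\ref{alg:greedy} with the fractional knapsack score
\[
\cO_t(S)=\max\Bigl\{\sum_{u\in\N(S)}p_uq_uw_u:\ q\in[0,1]^n,\ \sum_u p_uq_u\le t\Bigr\},
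\]
written $\cO(\N(S),t)$ in~\cite{HS}. The non-adaptive optimum is $\OPT_{NA}=\max_{|S|\le k}\cO_{k-|S|}(S)$. We now determine what this algorithm achieves.

\subsection{Adaptivity Gap}

The knapsack objective equals $\sum_i(w_i-w_{i+1})\sum_{u\in\N(S)\cap[i]}p_uq_u$. Each inner sum is at most $\min\{t,p(S,i)\}$, and filling the knapsack in order attains all these bounds. Hence
\begin{equation}\label{eq:O}
\cO_t(S)=G_t(S,p).
\end{equation}
The relaxation thus moves the expectation inside $G_t$. In particular $\cO_t$ is monotone and submodular by Lemma~\ref{lem:layers}, which replaces Lemmas~2 and~3 and Proposition~3 of~\cite{HS}.

\begin{lemma}\label{lem:gap}
For every integer $t\ge1$, we have $(1-1/e)\,\cO_t(S)\le A_t(S)\le\cO_t(S)$.
\end{lemma}

\begin{proof}
We compare $\E G_t(S,\xi)$ with $G_t(S,p)$ term by term. Let $Z=\xi(S,i)$ and $\mu=\E Z=p(S,i)$. Clearly $\E\min\{t,Z\}\le\min\{t,\mu\}$. For the other direction, throw each of the $Z$ realized nodes independently and uniformly into one of $t$ bins. At most $\min\{t,Z\}$ bins are occupied, so
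\[
\E\min\{t,Z\}\ge t\Bigl(1-\prod_{u\in\N(S)\cap[i]}(1-p_u/t)\Bigr)\ge t\bigl(1-e^{-\mu/t}\bigr)\ge(1-1/e)\min\{t,\mu\}.
\]
The last step holds because $1-e^{-y}$ is increasing and concave and vanishes at $y=0$.
\end{proof}

\subsection{From Non-Adaptive to Adaptive Solutions}

\begin{proposition}\label{prop:relaxed}
With $g_t=\cO_t$, Algorithm~\ref{alg:greedy} returns a set $S_r$ satisfying $\cO_r(S_r)\ge(1-1/e)\OPT_{NA}$ and $A(S_r)\ge(1-1/e)^2\,\OPT_A$.
\end{proposition}

\begin{proof}
The argument of Proposition~\ref{prop:main}, with $\cO_t$ and $\OPT_{NA}$ in place of $A_t$ and $\OPT_A$, gives the first bound. The second follows, since Lemma~\ref{lem:gap} gives $A(S_r)\ge A_r(S_r)\ge(1-1/e)\cO_r(S_r)$ and $\OPT_{NA}\ge\OPT_A$.
\end{proof}

The warmup refutes only a step in the proof of \cite[Proposition~4]{HS}. The next instance refutes the statement.

\begin{proposition}\label{prop:counter}
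There is an instance with $k=3$, $m=4$ and $n=8$ on which Algorithm~\ref{alg:greedy} with $g_t=\cO_t$ has a unique execution and returns a set $S$ with $A(S)<0.62\,\OPT_A<(1-1/e)\OPT_A$.
\end{proposition}

\begin{proof}
Let $X=\{a,b,c,d\}$, with the following neighbors.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Neighbor & $1$ & $2$ & $3$ & $4,5,6,7$ & $8$\\
\midrule
Weight & $10000$ & $10000$ & $200$ & $150$ & $102$\\
Probability & $1/100$ & $1/100$ & $1$ & $1/2$ & $1$\\
Adjacent to & $a,c$ & $c$ & $b$ & $d$ & $a$\\
\bottomrule
\end{tabular}
\end{center}
For $t=1$, the nodes $a,b,c,d$ score $200.98$, $200$, $200$, $150$, so $a$ is chosen. Adding $b$, $c$ or $d$ then gives $298$, $299.96$ or $248.5$, so $\cO_1(S_1)=299.96$. For $t=2$, the four nodes score $202$, $200$, $200$, $300$. The output is therefore $S_2=\{d\}$, and
\[
A(\{d\})=150\cdot\frac{4\cdot1+11\cdot2}{16}=243.75 .
\]
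However, $A(\{b,c\})=10000\,(1-0.99^2)+200\cdot0.99^2=395.02$, and $243.75/395.02<0.62$.
\end{proof}

In larger instances the greedy loss and the rounding loss can both be incurred in full. Appendix~\ref{app:tight} arranges this by splitting each element of the usual bad example for greedy coverage into a heavy neighbor and a light one.

\begin{proposition}\label{prop:tight}
For every $\varepsilon>0$ there are an instance and a way of breaking ties for which Algorithm~\ref{alg:greedy} with $g_t=\cO_t$ returns a set $S$ with $A(S)<\bigl((1-1/e)^2+\varepsilon\bigr)\OPT_A$.
\end{proposition}

\section{Related work}\label{sec:related}

Adaptive seeding is due to Seeman and Singer~\cite{SS}. The linear case, the aim of avoiding sampling and the enumeration of budget splits come from Horel and Singer~\cite{HS}. Badanidiyuru et al.~\cite{BPRSS} obtain a $(1-1/e)^2$-approximation for general monotone submodular influence. Their Lemma~2.2 converts non-adaptive policies into adaptive ones with loss $2\varepsilon$ when the second-stage budget exceeds $\varepsilon^{-4}$. They handle smaller budgets by discarding first-stage nodes or by exhaustive search. A repair of~\cite{HS} along those lines would keep the relaxation and leave an $\varepsilon$ in the ratio.

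The tools we use are standard. The decomposition~\eqref{eq:G} is the layer decomposition of a weighted matroid rank function. Yan~\cite{Yan} uses it to determine the correlation gap of uniform matroids, and Lemma~\ref{lem:gap} is a weak form of that result; see also~\cite{CCPV}. Submodularity of the expected sum of the largest few of a set of random variables, and the resulting greedy guarantee, appear in Kleinberg and Raghu~\cite{KR}. Liu \cite[Lemmas~5.1 and~F.1]{Liu} records both the decomposition and this submodularity. Our contribution is to observe that these tools settle linear adaptive seeding directly, and to find the true ratio of the published algorithm. We know of no earlier correction of~\cite{HS}.

\appendix

\section{Algorithm proofs}\label{app:time}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
Let $L=\min\{\lceil8k/p_{\min}\rceil,n\}$. Define $\tilde A_t(S)$ as $A_t(S)$, but retaining only the first $L$ members of $\N(S)$. We run Algorithm~\ref{alg:greedy} with $g_t=\tilde A_t$.

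\smallskip\noindent\emph{Truncation error.}
Put $\eta=2\cdot27^{-k}$. We claim that
\begin{equation}\label{eq:error}
0\le A_t(S)-\tilde A_t(S)\le\eta\,\OPT_A\qquad\text{whenever }|S|\le k-t.
\end{equation}
This is trivial unless $|\N(S)|>L$. In that case let $Y$ count the realized nodes among the $L$ retained ones, and let $w$ be the least retained weight. Then $\E Y\ge8k$, so
\[
\Pr[Y<t]\le2^k\,\E\,2^{-Y}\le2^ke^{-\E Y/2}\le27^{-k}.
\]
If $Y\ge t$, truncation loses nothing and the second stage earns at least $tw$. Hence $tw\le2A_t(S)\le2\,\OPT_A$. If $Y<t$, truncation loses at most $tw$. This proves~\eqref{eq:error}.

\smallskip\noindent\emph{Approximation ratio.}
Take $s$ and $t$ as in the proof of Proposition~\ref{prop:main}. By \eqref{eq:greedy} and~\eqref{eq:error}, each greedy step turns the gap $\Delta=\OPT_A-A_t(S_t)$ into at most $(1-1/s)\Delta+\eta\,\OPT_A$. The final choice among the splits loses at most a further $\eta\,\OPT_A$. Since $s+1\le k$, the ratio is at least $1-(1-1/s)^s-k\eta$. This is at least $1-1/e$, because
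\[
(1-1/s)^s\le e^{-1-1/(2s)}\le\frac1e\Bigl(1-\frac1{4s}\Bigr)\le\frac1e-\frac1{11k}
\qquad\text{and}\qquad k\eta\le\frac1{11k}.
\]

\smallskip\noindent\emph{Cost of an evaluation.}
The retained list $u_1<\dots<u_\ell$ of $S+x$ is obtained in time $O(L)$ by merging the lists of $S$ and $x$. The second stage selects $u_j$ exactly when $u_j$ is realized and fewer than $t$ of its predecessors are. Put
\[
P(\zeta)=\prod_{j\le\ell}(1-p_{u_j}+p_{u_j}\zeta),\qquad
Q(\zeta)=\sum_{j\le\ell}p_{u_j}w_{u_j}\prod_{i<j}(1-p_{u_i}+p_{u_i}\zeta).
\]
The score is then the sum of the coefficients of $Q$ of degree less than $t$. Concatenating two lists with pairs $(P,Q)$ and $(P',Q')$ gives the pair $(PP',\,Q+PQ')$. Apply this rule modulo $\zeta^t$ along a balanced binary tree.

The fast Fourier transform multiplies polynomials of degree at most $d$ in $O(d\log(2d))$ arithmetic operations \cite[Chapter~8]{GG}. The $O(\log k)$ levels with blocks of length at most $t$ therefore cost $O(L\log k)$ each. The higher levels contain $O(L/t)$ merges in all, each of cost $O(t\log k)$. So each of the $O(k^2m)$ evaluations costs $O(L\log^2k)$.

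If all probabilities equal $p$, the score is $\sum_jw_{u_j}\,p\Pr[\mathrm{Bin}(j-1,p)<t]$. The binomial probabilities can be tabulated once in time $O(kL)$, after which an evaluation costs $O(L)$.
\end{proof}

\section{Adaptivity proofs}\label{app:tight}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
We adapt the standard grid example for greedy coverage (see~\cite{HP}). Fix $h\in(1-1/e,1)$ and an integer $M\ge2$. For a large integer $s\ge M$, let $k=s+M^2$. Put
\[
\rho_i=\frac1s\Bigl(1-\frac1s\Bigr)^{i-1}\quad(1\le i<k),\qquad
\rho_k=\Bigl(1-\frac1s\Bigr)^{k-1},
\]
so that $\sum_i\rho_i=1$. Each cell $(i,j)$ of a $k\times s$ grid holds two neighbors. The \emph{heavy} one has probability $\rho_i/s$ and weight $h$. The \emph{light} one has probability $M\rho_i/s$ and weight $(1-h)/M$. The core nodes are the $s$ columns and the first $k-1$ rows, each adjacent to the neighbors in its cells.

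Let $y(S)$ be the sum of $\rho_i/s$ over the cells $(i,j)$ covered by $S$. The heavy and light neighbors of $S$ have total probability $y(S)$ and $My(S)$, respectively. So $\cO_t(S)$ is a nondecreasing function of $y(S)$, and $\cO_t(S)\le y(S)$. In particular, any node that increases $y$ the most is a legitimate greedy choice.

For $t=1$, let the algorithm begin with all $s$ columns. Each adds $1/s$ to $y$, and no row can add more. Then $y(S_1)=1$ and $\cO_1(S_1)=h$.

For $t\ge2$, let it take the rows in order. This is legitimate: after $i$ rows, every column adds $\frac1s(1-\frac1s)^i$, as does row $i+1$, and later rows add less. Then $\cO_t(S_t)\le1-(1-1/s)^k$. This bound tends to $1-1/e<h$ as $s\to\infty$.

For large $s$ the output is therefore $S_1$, which has $k-1$ nodes and leaves one unit of budget. The heavy probabilities sum to $1$ and are each at most $1/s$, so the probability that some heavy neighbor is realized tends to $1-1/e$. Thus
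\[
\limsup_{s\to\infty}A(S_1)\le h(1-1/e)+1/M.
\]

Seeding only the columns leaves $M^2$ units. A realized neighbor is then selected whenever fewer than $M^2$ others are realized. The expected number of realized neighbors is $M+1$. By independence and Markov's inequality, $u$ is selected with probability at least $p_u\bigl(1-(M+1)/M^2\bigr)$. Since $\sum_up_uw_u=1$, we get $\OPT_A\ge1-(M+1)/M^2$. Choosing $h$ close to $1-1/e$, then $M$ large, and then $s$ large completes the proof.
\end{proof}

\end{document}
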